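\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Estimating Faithfulness of Local Explanations:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dasgupta, Frost, and Moshkovitz bound the mean-squared error of their estimator of {\bf consistency} and {\bf sufficiency} by $4/n+b_n^2$, where $b_n$ is a missing-mass term. We show that this bound is false for sufficiency. We then prove the bound $(3+\rho)/n+b_n^2$ for both measures, where $\rho$ quantifies the \emph{overlap} between explanations. For consistency $\rho=1$, so the original statement is recovered exactly. The proof expands a square and checks two cases, without any concentration inequality. It also yields the original sample complexity for both measures, less a logarithmic factor. Finally, we show that no estimator can avoid a term of order $\rho/n$ in the worst case.
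\end{abstract}

\section{Introduction}

A local explanation cites a property of an input as the reason for a classifier's prediction. Someone who cannot look inside the classifier can still test this reason, by finding other inputs with the same property and checking whether they receive the same prediction.

Dasgupta, Frost, and Moshkovitz \cite{dfm} turned this test into two measures of {\bf faithfulness} and gave one estimator $\widehat M$ for both. Suppose that explanation $\pi$ is issued with probability $p(\pi)$ and applies with probability $q(\pi)$, and let $m$ be the true faithfulness. Their main theorem \cite[Theorem~1]{dfm} asserts that, with $n$ samples,
\begin{equation}\label{eq:original}
\E\big[(\widehat M-m)^2\big]\le \frac4n+b_n^2,
\qquad\text{where}\quad
b_n=\sum_\pi p(\pi)e^{-(n-1)q(\pi)}.
\end{equation}
Their argument computes $\E[\widehat M]$, bounds the bias, states without proof that one sample can move $\widehat M$ by at most $4/n$, and applies the Efron--Stein inequality.

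The unproved step can be filled in when explanations apply to disjoint sets of inputs. When these sets overlap, one sample may be the only evidence about nearly every explanation, and it can then move $\widehat M$ by almost $1$. In this situation \eqref{eq:original} itself can fail.

\subsection{Contributions}

We do not prove \eqref{eq:original} in its stated generality, because it has a counterexample (Claim~\ref{clm:counter}). We prove a corrected bound under the same hypotheses (Theorem~\ref{thm:main}). It coincides with \eqref{eq:original}, constant and exponent included, for the consistency of every system and for the sufficiency of non-overlapping rules.

The proof works directly with the mean-squared error. Expanding the square reduces the problem to the product of the errors at two random instances. There are two cases.
\begin{itemize}
\item {\bf Disjoint explanations.} The errors are computed from different samples. Their product averages to zero unless the sample misses both explanations. This gives $b_n^2$.
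\item {\bf Intersecting explanations.} The product is controlled by the variance of a sample proportion. This gives $\rho/n$.
\end{itemize}
The formula for $\E[\widehat M]$, the bias--variance decomposition, the bounded-differences check, and the Efron--Stein inequality are all unnecessary.

\paragraph{Summary of contributions:}
\begin{itemize}
\item A short, self-contained proof of a corrected rate of convergence
\item A counterexample to the original rate for sufficiency
\item Sample complexity $5\,|\mathtt{range}(e)|/\epsilon$ for both measures
\item A lower bound showing that the correction is needed for every estimator
\end{itemize}

\subsection{Related Work}

The measures, the estimator, and the term $b_n$ come from \cite{dfm}. We know of no other proof of their theorem and of no earlier correction. Bhattacharjee and von Luxburg \cite{bl} estimate a related, thresholded loss by splitting the sample. Their upper and lower bounds depend on the smallest mass of an explanation's region.

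Our tools are classical. Analyzing a leave-one-out average by expanding its square and deleting a second point goes back to Rogers and Wagner \cite{rw} and Devroye and Wagner \cite{dw}; see also \cite[Theorem~24.2]{dgl}. Chatterjee, Diaconis, and Holmes \cite{cdh} give a general recent version. These results compare the average with a sample-dependent target, and \cite{cdh} cautions, with an example of Aldous, that this target need not concentrate. Our counterexample exhibits the same phenomenon. Pairwise second-moment calculations for the missing mass appear in Robbins \cite{robbins}. The inverse binomial moment that we use is standard for partitioning estimates \cite[Chapter~4]{gkkw}, and our lower bound uses Le Cam's two-point method \cite[Chapter~2]{tsybakov}. Everything we need is proved in Appendix~\ref{app:proofs}.

\section{Framework}

We work in the setting of \cite[Section~4.1]{dfm}. There is a classifier $f:\cX\to\cY$, an explainer $e:\cX\to\cE$ with $\cE$ countable, and a distribution $\mu$ on $\cX$. All sets and maps are measurable.

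\subsection{Consistency and sufficiency}

A relation $R$ on $\cX\times\cE$ gives each explanation a \emph{scope} $S_\pi=\{x:R(x,\pi)\}$. Put
$$p(\pi)=\mu(\{x:e(x)=\pi\}),\qquad q(\pi)=\mu(S_\pi).$$
Every instance is assumed to lie in the scope of its own explanation. This is implicit in \cite{dfm}, both in the estimator and in the inequality $q\ge p$. Explanations with $p(\pi)=0$ are almost surely never issued, and we omit them from all sums.

\begin{definition}[faithfulness]
The local and global faithfulness are
$$\theta(x)=\Pr_{X\sim\mu}\big(f(X)=f(x)\mid X\in S_{e(x)}\big),
\qquad m=\E_{x\sim\mu}[\theta(x)].$$
\end{definition}

If $R(x,\pi)$ means $e(x)=\pi$, then $m$ is the \emph{consistency}. If it means that $x$ has property $\pi$, then $m$ is the \emph{sufficiency}. In \cite{dfm}, $m$ is called $m^R_\mu$ and is also written as a conditional probability over pairs. The average above is the meaning fixed by that paper's definitions of the global measures and used in its proof.

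\subsection{Overlap}

We need one new quantity. For a random explanation, it compares the probability of issuing an intersecting explanation with the mass of the scope.

\begin{definition}[overlap]
The overlap of $(e,R)$ under $\mu$ is
$$\rho=\sum_\pi\frac{p(\pi)}{q(\pi)}\sum_{\pi':\,S_{\pi'}\cap S_\pi\ne\emptyset}p(\pi').$$
\end{definition}

\section{Analysis of common explanation systems}

\subsection{Partitions}

Suppose that $S_\pi=\{x:e(x)=\pi\}$ for every $\pi$. Then $q=p$ and each scope meets only itself, so $\rho=\sum_\pi p(\pi)=1$. This always holds for consistency. It also holds for the sufficiency of a decision tree, whose scopes are its leaves.

\subsection{Overlapping rules}

Several anchors \cite{anchors}, or several highlighted phrases, can apply to one instance. Bounding the inner sum in the definition of $\rho$ by $1$ gives, for any relation,
\begin{equation}\label{eq:rho}
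\rho\le\sum_\pi\frac{p(\pi)}{q(\pi)}\le|\mathtt{range}(e)|.
\end{equation}
The first inequality also gives $\rho\le1/\lambda$ if every scope has mass at least $\lambda$.

\section{Evaluating faithfulness from samples}

\subsection{Rate of convergence}

Draw $x_1,\ldots,x_n$ independently from $\mu$. Let $N_\pi$ count the samples in $S_\pi$, and let $N_{\pi,y}$ count those among them with prediction $y$. The estimator of \cite{dfm} is
$$\widehat M=\frac1n\sum_{i=1}^nZ_i,\qquad
Z_i={\bf 1}(N_{e(x_i)}>1)\,\frac{N_{e(x_i),f(x_i)}-1}{N_{e(x_i)}-1}.$$
Thus $Z_i$ is the fraction of the \emph{other} samples in $S_{e(x_i)}$ that have prediction $f(x_i)$, and it is $0$ if there are none.

\begin{theorem}\label{thm:main}
For every $f,e,R,\mu$ as above and every $n\ge1$,
$$\E\big[(\widehat M-m)^2\big]\ \le\ \frac{3+\rho}{n}+\left(\sum_\pi p(\pi)e^{-(n-1)q(\pi)}\right)^2.$$
In particular, \eqref{eq:original} holds for consistency, and it holds for sufficiency whenever distinct explanations have disjoint scopes.
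\end{theorem}

By \eqref{eq:rho}, an explainer with few explanations has small overlap. The practical conclusion of \cite{dfm}, that such explainers are easy to evaluate, therefore stands.

\begin{corollary}\label{cor:samples}
For both consistency and sufficiency, the mean-squared error of $\widehat M$ is at most $\epsilon$ once $n\ge5\,|\mathtt{range}(e)|/\epsilon$. If the range is countably infinite, the error still tends to zero as $n\to\infty$.
\end{corollary}

This implies \cite[Corollary~1]{dfm} in full. That result asks for $|\mathtt{range}(e)|\cdot\frac{12}{\epsilon}\log\frac3\epsilon$ samples, which is more throughout the nontrivial range $\epsilon<1$.

\subsection{The cost of overlap}

The original bound can fail even when the classifier is constant, so that the sufficiency is $1$ however instances are weighted.

\begin{claim}[counterexample]\label{clm:counter}
There is a system of anchors on a finite instance space, with a constant classifier, for which the sufficiency estimator at $n=100$ satisfies
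$$\E\big[(\widehat M-m)^2\big]>0.36,\qquad\text{while}\qquad \frac4n+b_n^2<0.18.$$
\end{claim}

Neither a larger constant nor a different estimator repairs \eqref{eq:original}.

\begin{claim}[lower bound]\label{clm:lower}
For all integers $n\ge r\ge2$, there are a system with $r$ explanations and two distributions, each with $\rho=(r+1)/2$ and $b_n\le e^{-(n-1)/r}$, such that every estimator of sufficiency from $n$ samples has mean-squared error at least $r/(512n)$ under one of the two.
\end{claim}

Given any constant $C$, fixing $r>512C$ and letting $n$ grow rules out the bound $C/n+b_n^2$. The claim also shows that the term $\rho/n$ in Theorem~\ref{thm:main} is optimal in the worst case, up to a constant factor. For sufficiency and small $\epsilon$, so is the sample size in Corollary~\ref{cor:samples}.

\section{Conclusion}

The error of the faithfulness estimator can be bounded by looking at two explanations at a time. Disjoint pairs produce the squared missing-mass term, and intersecting pairs produce $\rho/n$. For consistency this is an elementary proof of the rate in \cite{dfm}. For sufficiency that rate must be corrected for overlap, while the sample complexity derived from it remains valid and can be improved.

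\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\widehat M,m\in[0,1]$, we may assume $n\ge4$. Write $S_x=S_{e(x)}$ and $q_x=\mu(S_x)$. Among the points $x_3,\ldots,x_n$ that lie in $S_x$, let $g(x)$ be the fraction with prediction $f(x)$, or $0$ if there are none. Put $\Delta(x)=g(x)-\theta(x)$.

\paragraph{Expanding the square.}
The weights that the average $Z_1$ puts on $x_2,\ldots,x_n$ are identically distributed and sum to at most $1$. So the weight $w$ of $x_2$ has mean at most $1/(n-1)$. Since
$$Z_1=(1-w)\,g(x_1)+w\,{\bf 1}(f(x_2)=f(x_1)),$$
we get $\E|Z_1-g(x_1)|\le1/(n-1)$. The same bound holds for $\E|Z_2-g(x_2)|$. All factors inside the expectations below lie in $[-1,1]$, so
\begin{align}
\E\big[(\widehat M-m)^2\big]
&=\frac1n\E\big[(Z_1-m)^2\big]+\frac{n-1}n\E\big[(Z_1-m)(Z_2-m)\big]\nonumber\\
&\le\frac3n+\frac{n-1}n\E\big[(g(x_1)-m)(g(x_2)-m)\big]\nonumber\\
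&=\frac3n+\frac{n-1}n\E\big[\Delta(x_1)\Delta(x_2)\big].\label{eq:square}
\end{align}
The last step holds because, given $x_3,\ldots,x_n$, both products have mean $(\int g\,d\mu-m)^2$.

Now fix $x_1=x$ and $x_2=x'$. Given which of $x_3,\ldots,x_n$ lie in $S_x$, say $K$ of them, these are independent draws from $\mu$ conditioned on $S_x$. Hence $\Delta(x)$ has conditional mean $0$ and variance at most $1/(4K)$ if $K\ge1$. In all cases $|\Delta(x)|\le1$.

\paragraph{Disjoint scopes.}
Suppose $S_x\cap S_{x'}=\emptyset$, and let $s=q_x+q_{x'}\le1$. Given which points lie in each scope, $\Delta(x)$ and $\Delta(x')$ depend on different points and are independent. Their product therefore has conditional mean $0$ unless all $n-2$ points miss both scopes. Thus
\begin{equation}\label{eq:disjoint}
\frac{n-1}n\E\big[\Delta(x)\Delta(x')\big]\le e^{-1/n}(1-s)^{n-2}\le e^{-(n-1)q_x}\,e^{-(n-1)q_{x'}}.
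\end{equation}
The second inequality follows from $1-s\le e^{-s-s^2/2}$ and $s-\frac{n-2}2s^2\le\frac1{2(n-2)}\le\frac1n$.

\paragraph{Intersecting scopes.}
Whether or not $K=0$, we have $\E[\Delta(x)^2\mid K]\le1/(K+1)$. Since $K$ is binomial with parameters $n-2$ and $q_x$,
$$\E\big[\Delta(x)^2\big]\le\E\int_0^1t^K\,dt=\int_0^1(1-q_x+q_xt)^{n-2}\,dt\le\frac1{(n-1)q_x}.$$
The same holds for $x'$, so $2\Delta(x)\Delta(x')\le\Delta(x)^2+\Delta(x')^2$ gives
\begin{equation}\label{eq:intersect}
\frac{n-1}n\E\big[\Delta(x)\Delta(x')\big]\le\frac1{2n}\left(\frac1{q_x}+\frac1{q_{x'}}\right).
\end{equation}

Finally, average over independent $x,x'\sim\mu$. By \eqref{eq:disjoint}, the disjoint pairs contribute at most $b_n^2$ to \eqref{eq:square}. By \eqref{eq:intersect} and symmetry, the intersecting pairs contribute at most $\frac1n\E[{\bf 1}(S_x\cap S_{x'}\ne\emptyset)/q_x]=\rho/n$. \qed

\subsection{Proof of Corollary~\ref{cor:samples}}

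Let $r=|\mathtt{range}(e)|$ be finite. For $n\ge2$, the inequalities $b_n\le1$, $q\ge p$, and $te^{-t}\le1/2$ give
$$b_n^2\le\sum_\pi p(\pi)e^{-(n-1)p(\pi)}\le\frac r{2(n-1)}\le\frac rn.$$
By Theorem~\ref{thm:main} and \eqref{eq:rho}, the error is at most $(3+2r)/n\le5r/n$. This bound is trivial for $n=1$.

For an infinite range, $\rho$ may be infinite. However, since $|\Delta|\le1$, we may replace $1/q_x$ in \eqref{eq:intersect} by $\min(n,1/q_x)$, and likewise for $x'$. The error is then at most
$$\frac3n+b_n^2+\sum_\pi p(\pi)\min\left(1,\frac1{nq(\pi)}\right),$$
which tends to zero by dominated convergence. \qed

\subsection{Proof of Claim~\ref{clm:counter}}

Let $k=10^6$ and $\cX=\cE=\{0,1,\ldots,k\}$. Give $0$ mass $0.01$ and spread the remaining mass uniformly over $1,\ldots,k$. Let $f$ be constant, $e(i)=i$, and $S_i=\{0,i\}$. To view these scopes as anchors, identify $0$ with the origin of $\mathbb R^k$ and each $i\ge1$ with the $i$th unit vector. Explanation $i$ then says that every feature $j\ne i$ is zero.

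Here $m=1$. If the $100$ samples are distinct and nonzero, then every $N_{e(x_i)}$ equals $1$, so $\widehat M=0$. A union bound over pairs of samples gives
$$\E\big[(\widehat M-m)^2\big]\ge0.99^{100}\left(1-\frac{4950}{10^6}\right)>0.366\cdot0.995>0.36.$$
On the other hand, every scope has mass at least $0.01$, so
$$\frac4n+b_n^2\le0.04+e^{-1.98}<0.18.$$
This proves the claim. \qed

\medskip
The example also locates the error in \cite{dfm}. In a sample of distinct nonzero points, replacing any one point by $0$ moves $\widehat M$ from $0$ to $0.99$, whereas $4/n=0.04$.

\subsection{Proof of Claim~\ref{clm:lower}}

Let $\cX=\{u,v,1,\ldots,r-1\}$, with $f(v)=0$ and $f=1$ elsewhere. The points $u,v$ share an explanation with scope $\{u,v\}$. Each $i$ has its own explanation, with scope $\{u,v,i\}$. Put $\delta=\frac14\sqrt{r/n}\le\frac14$ and define
$$\mu_\pm(i)=\frac1r,\qquad\mu_\pm(u)=\frac{1/2\pm\delta}r,\qquad\mu_\pm(v)=\frac{1/2\mp\delta}r.$$
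Under either distribution every explanation has $p=1/r$. One has $q=1/r$, the others have $q=2/r$, and all scopes intersect. Hence $\rho=(r+1)/2$ and $b_n\le e^{-(n-1)/r}$.

Let $m_\pm$ be the two sufficiencies. The points $u,v$ together contribute $(1/2+2\delta^2)/r$ to each, while $\theta(i)=3/4\pm\delta/2$. Therefore $m_+-m_-=(r-1)\delta/r\ge\delta/2$.

Let $P_\pm$ be the laws of the sample $z\in\cX^n$. Using $\sqrt{1-4\delta^2}\ge1-4\delta^2$,
$$\sum_z\sqrt{P_+(z)P_-(z)}=\left(1-\frac{1-\sqrt{1-4\delta^2}}r\right)^n\ge\left(1-\frac1{4n}\right)^n\ge\frac34.$$
For any estimator $T$, the triangle inequality and Cauchy--Schwarz now give
\begin{align*}
\frac{3\delta}8
&\le\sum_z\sqrt{P_+(z)P_-(z)}\,\big(|T(z)-m_+|+|T(z)-m_-|\big)\\
&\le\sqrt{\mathbb E_{P_+}\big[(T-m_+)^2\big]}+\sqrt{\mathbb E_{P_-}\big[(T-m_-)^2\big]}.
\end{align*}
One of the two mean-squared errors is therefore at least $(3\delta/16)^2=9r/(4096n)\ge r/(512n)$. Randomized estimators are covered as well, since averaging over their internal randomness cannot increase either error. \qed

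\end{document}
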